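# Deciding the Satisfiability of Metric Temporal Specifications by Retiming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bersani, Rossi and San Pietro reduce the satisfiability of MITL over finitely variable signals to that of Constraint LTL over clocks. They use $O(nK)$ clocks for a formula with $n$ subformulae and integer constants up to $K$. We give a reduction of size $O(n+C)$, where the *capacity* $C$ is the value of a flow problem on the syntax graph of the formula. For MITL, $C$ never exceeds the sum of the ratios $a/(b-a)$ that governs earlier translations, and it can be zero when that sum is exponential. The reduction also covers past operators and punctual intervals whenever $C$ is finite.

Conversely, every algorithm needs space $\Omega(C\log C)$ on some short formula drawn on any connected graph whose capacity $C$ is finite and large compared with its description. The formulae drawn on a class of graphs have a decidable satisfiability problem exactly when all capacities are finite, and a problem in PSPACE exactly when the capacities are polynomially bounded.

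## 1 Introduction

A real-time system can be described by a set of temporal formulae, and checking a requirement then amounts to a satisfiability test. Over continuous time this test is undecidable for Metric Temporal Logic (MTL). It is EXPSPACE-complete for MITL, the fragment without punctual intervals [2].

Bersani, Rossi and San Pietro [4, 5] made the test available to SMT solvers by reducing MITL to Constraint LTL over clocks (CLTL-oc). Their reduction spends $2\lceil b/(b-a)\rceil$ auxiliary clocks on an operator whose interval has endpoints $0<a<b<\infty$. The same ratio governs the translations into timed automata [8, 15] and the recent procedures for timed words [7, 10]. If $\rho$ is the sum of the ratios $a/(b-a)$ in a formula with $n$ subformulae, the best general bound we know of is $O(n+\rho)$ clocks. In the same vein, Roohi and Viswanathan [16] obtain a PSPACE fragment by bounding each ratio by the size of the formula. Punctual intervals are known to be harmless under syntactic restrictions such as flatness [6, 11].

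These constructions pay for each delay separately, although delays may cancel. Consider a pipeline together with a negated end-to-end requirement:

$$\bigwedge_{i=1}^k \mathbf G\big(p_{i-1}\Rightarrow \mathbf F_{[d_i,d_i+1]}\,p_i\big)\ \wedge\ \neg\mathbf G\big(p_0\Rightarrow \mathbf F_{[D,D+1]}\,p_k\big). \tag{1}$$

Here $\rho=D+\sum_i d_i$. If each stage is given its own time origin, only the mismatch $|D-\sum_i d_i|$ remains.

This paper shows that the cost of satisfiability is determined by what remains after the best choice of origins. We call this quantity the capacity $C$. Throughout, signals are finitely variable and constants are integers written in binary.

- Every MTL formula of finite capacity, with or without past operators, has an equisatisfiable CLTL-oc formula of size $O(n+C)$ (Theorem 1). For MITL we have $C\le\rho\le nK$, so this strengthens the main theorem of [4]. It also gives a PSPACE fragment that strictly contains the one of [16].
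- For every algorithm and every connected graph whose capacity is finite and exceeds a suitable polynomial in its length, some short formula drawn on that graph requires space $\Omega(C\log C)$ (Theorem 2). In particular, future MITL formulae of length polynomial in $\log K$, with constants $O(K)$, can require space $\Omega(K\log K)$.
- For the formulae drawn on any class of graphs, capacity characterizes both decidability and membership in PSPACE (Theorem 3).

Moving time origins is the *retiming* of Leiserson and Saxe [14], who also related its optimization to minimum-cost flow. Kuehlmann and Baumgartner [13] used it to verify synchronous circuits. What we add is its use in dense time, where a delay must be weighted by the inverse width of its interval, and the proof that the dual flow can be realized as memory.

Sect. 2 fixes the logics. Sect. 3 presents the reduction and Sect. 4 the lower bounds. Sect. 5 discusses the scope of the results.

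## 2 Languages

Let $AP$ be a finite set of propositions. MTL formulae are given by

$$\phi ::= \top\mid p\mid\neg\phi\mid\phi\wedge\phi\mid\phi\,\mathbf U\,\phi\mid\phi\,\mathbf S\,\phi\mid\mathbf F_I\,\phi,$$

where $p\in AP$ and $I\subseteq\mathbb R$ is a nonempty interval with endpoints in $\mathbb Z\cup\{\pm\infty\}$. Negative values refer to the past. We write $\mathbf G_I$ for $\neg\mathbf F_I\neg$ and $\mathbf G$ for $\mathbf G_{[0,\infty)}$. A formula is in MITL if none of its intervals is a single point. It is a *future* formula if it has no $\mathbf S$ and all its intervals lie in $\mathbb R_+=[0,\infty)$.

A *signal* is a map $M:\mathbb R_+\to2^{AP}$ that is finitely variable: it is constant on each gap $(t_i,t_{i+1})$ of some divergent sequence $0=t_0<t_1<\cdots$. At a time $t\ge0$:

- $\gamma\,\mathbf U\,\psi$ holds iff $\psi$ holds at some $t'>t$ and $\gamma$ holds on $(t,t')$;
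- $\gamma\,\mathbf S\,\psi$ holds iff $\psi$ holds at some $t'\in[0,t)$ and $\gamma$ holds on $(t',t)$;
- $\mathbf F_I\psi$ holds iff $\psi$ holds at some $t'\in(t+I)\cap\mathbb R_+$.

The set $[\![\phi]\!]_M$ of times at which $\phi$ holds is again finitely variable. A formula is *satisfiable* if it holds at time $0$ in some signal.

The metric until of [4] is derived, much as in [15]. If $a=\inf I>0$, then

$$\gamma\,\mathbf U_I\,\psi\equiv\mathbf G_{(0,a)}\gamma\wedge\mathbf G_{(0,a]}\theta\wedge\mathbf F_I\psi,$$

where $\theta$ is $\gamma\wedge(\gamma\,\mathbf U\,\psi)$, with the additional disjunct $\psi$ if $a\in I$. The implication from left to right is immediate. Conversely, $\theta$ at $t+a$ gives an until witness that lies in $t+I$ or above it, and in the latter case the witness of $\mathbf F_I\psi$ serves. If $a=0$, we use $(\gamma\,\mathbf U\,\psi)\wedge\mathbf F_{I\setminus\{0\}}\psi$, with the disjunct $\psi$ if $0\in I$, reading $\mathbf F_\emptyset\psi$ as false. Metric since is symmetric.

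Formulae are represented as acyclic graphs with one node per proposition. Other nodes may be shared but need not be. A *subformula* is a node, $n$ is the number of nodes, and the integer $K\ge2$ bounds the absolute values of the finite endpoints. The definitions above add only a constant number of nodes per operator.

We need only the following part of CLTL-oc [4]. Formulae are LTL formulae with the operators $\mathbf X,\mathbf Y$ and the non-strict $\mathbf U,\mathbf S$. Atoms are propositions and comparisons $z<c$, $z=c$ of a clock with a natural number. An interpretation consists of times $0=t_0<t_1<\cdots$ and, at each position $i$, a set of propositions and nonnegative clock values. From $i$ to $i+1$, each clock either grows by $t_{i+1}-t_i$ or is reset to $0$. The formula $\mathbf Y\alpha$ is false at position $0$. The *size* of a formula is its number of symbols, counting each name or constant as one.

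## 3 Reduction of MTL to CLTL-over-clocks

The reduction first moves the time origins. It then breaks each remaining interval into intervals that end at $0$, and finally encodes these with clocks.

### 3.1 Delay Graphs and Retiming

A *delay graph* $\Gamma$ is a finite directed multigraph, with vertex set $V$, whose edges have the form $(u,v,[a,b])$ with integers $a\le b$. The *width* of this edge is $b-a$. A *retiming* is a map $o:V\to\mathbb R$, and its cost is

$$\sum_{(u,v,[a,b])}\frac{\operatorname{dist}\big(0,\ [a,b]+o(v)-o(u)\big)}{b-a},$$

where $0/0=0$ and $x/0=\infty$ for $x>0$. The *capacity* $C(\Gamma)$ is the least cost of a retiming.

To define the graph $\Gamma(\phi)$ of a formula, write $\phi=B(\theta_1,\dots,\theta_k)$, where $B$ is Boolean and no $\theta_j$ is a negation or a conjunction. The vertices are the subformulae of the $\theta_j$. For a vertex $u$ with argument $v$, there is:

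- an edge $(u,v,[0,0])$ if the operator of $u$ is $\neg$, $\wedge$, $\mathbf U$ or $\mathbf S$;
- an edge $(u,v,\overline I)$ if $u=\mathbf F_Iv$ and $I$ is bounded, with $\overline I$ the closure of $I$;
- no edge if $u=\mathbf F_Iv$ and $I$ is unbounded.

We put $C(\phi)=C(\Gamma(\phi))$. The cost of the zero retiming is the sum $\rho$ of the introduction, so $C(\phi)\le\rho\le nK$ for MITL. In Formula (1), put $o(p_i)=-(d_1+\dots+d_i)$ and give every other node the origin of the antecedent of its conjunct. This shows that $C\le|D-\sum_i d_i|$.

Each edge $(u,v,[a,b])$ gives two *arcs*: one from $u$ to $v$ of length $a$, and one from $v$ to $u$ of length $-b$. Both have the width of the edge. We write $d_\alpha$ and $w_\alpha$ for the length and width of an arc $\alpha$.

**Lemma 1.** *Let $\Gamma$ be a delay graph with constants bounded by $K$.*

1. *$C(\Gamma)=\infty$ iff the arcs of width $0$ contain a simple cycle of positive length.*
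2. *Otherwise, $C(\Gamma)$ is the maximum of $\sum_\alpha d_\alpha f_\alpha$ over the circulations $f\ge0$ with $w_\alpha f_\alpha\le1$ for all $\alpha$. Moreover, some optimal retiming has integer values in $[1,|V|K]$.*

*In polynomial time one can find either such a cycle, or an optimal circulation and such a retiming.*

*Proof.* We have $\operatorname{dist}(0,[a,b]+\delta)=\max(0,a+\delta)+\max(0,-b-\delta)$. Hence $C(\Gamma)$ is the value of the linear program that minimizes $\sum_\alpha y_\alpha$ subject to $y_\alpha\ge0$ and

$$w_\alpha y_\alpha\ge d_\alpha+o(v)-o(u)\qquad\text{for each arc }\alpha\text{ from }u\text{ to }v.$$

It is feasible iff the difference constraints given by the arcs of width $0$ are feasible, which proves (1). Its dual is the circulation problem in (2).

Let $o$ be optimal and consider $\lfloor o+\eta\rfloor$, with $\eta$ uniform in $[0,1)$. Each difference $\delta=o(v)-o(u)$ becomes $\lfloor\delta\rfloor$ or $\lceil\delta\rceil$, with mean $\delta$. On edges of width $0$, the difference is already an integer. On the other edges, the cost is affine between consecutive integers. The mean cost is therefore optimal, and so is one of the at most $|V|+1$ distinct roundings.

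Finally, suppose two consecutive values of this retiming differ by more than $K$. Lower all values above the gap until the gap equals $K$. Every affected interval moves towards $0$ without passing it, so the cost does not increase. Close all such gaps and translate the least value to $1$. ∎

Assume $C(\phi)<\infty$ and fix a retiming $o$ as in Lemma 1. For $c\ge1$, the formula $A_c=\neg\mathbf F_{(-c,0]}\neg(\top\,\mathbf S\,\top)$ holds exactly on $[c,\infty)$. For each vertex $u$, define $u^o$ inductively:

- if $u=\mathbf F_Iv$, then $u^o=A_{o(u)}\wedge\mathbf F_{I+o(v)-o(u)}\,v^o$;
- otherwise, $u^o$ is the conjunction of $A_{o(u)}$ with $u$, in which each argument $v$ is replaced by $v^o$.

Let $\phi^o=B\big(\mathbf F_{[0,o(\theta_1)]}\theta_1^o,\dots,\mathbf F_{[0,o(\theta_k)]}\theta_k^o\big)$.

**Lemma 2.** *The formulae $\phi$ and $\phi^o$ are equisatisfiable.*

*Proof.* Call $M$ and $M'$ *related* if $p\in M(t)\Leftrightarrow p\in M'(t+o(p))$ for all $t\ge0$ and all $p$ in $\phi$. Every $M$ is related to some $M'$, and conversely. We show by induction that, for related signals,

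$$[\![u^o]\!]_{M'}=o(u)+[\![u]\!]_M.$$

Neither side contains a time below $o(u)$, so let $t\ge o(u)$. Atoms are immediate. For $\neg,\wedge,\mathbf U,\mathbf S$, the arguments have origin $o(u)$ because the cost is finite, and the claim follows by translation. For $\mathbf S$, note that a witness satisfies a retimed argument and hence cannot precede $o(u)$.

For $u=\mathbf F_Iv$, the formula $u^o$ holds at $t$ iff some $s\in[\![v]\!]_M$ satisfies $s+o(v)-t\in I+o(v)-o(u)$. This condition is $s-(t-o(u))\in I$, as required.

Thus $\mathbf F_{[0,o(\theta_j)]}\theta_j^o$ holds at $0$ in $M'$ iff $\theta_j$ holds at $0$ in $M$. ∎

Call a formula *basic* if all its intervals have the form $(0,c)$ or $(-c,0)$ with $c$ finite. The next lemma uses the known technique of shifting an interval by alternating $\mathbf F$ and $\mathbf G$ (see [9]).

**Lemma 3.** *From $\phi^o$ one can construct an equisatisfiable basic formula with $O(n+C(\phi))$ subformulae and constants $O(nK)$.*

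*Proof.* Double all constants, which only rescales time. The only punctual interval that can occur in $\phi^o$ is $[0,0]$. Also, whenever an interval of $\phi^o$ is at positive distance from $0$, the argument $\psi$ of its operator is false at time $0$, since $o\ge1$.

Let $I$ be bounded of width $w$, and let $0<c\le w/2$. For $\psi$ false at $0$ we have

$$\mathbf F_{I+c}\psi\equiv\mathbf F_{[0,c]}\mathbf G_{[0,c]}\mathbf F_I\psi\quad\text{if }I\subseteq[0,\infty),$$
$$\mathbf F_{I-c}\psi\equiv\mathbf F_{[-c,0]}\mathbf G_{[-c,0]}\mathbf F_I\psi\quad\text{if }I\subseteq(-\infty,0].$$

The first right-hand side says that $\mathbf F_I\psi$ holds on a closed interval of length $c$ containing $t+c$, and this implies the left-hand side. Conversely, a witness $t'$ of the left-hand side makes $\mathbf F_I\psi$ true at the nonnegative points of $t'-I$. This interval contains $t+c$ and is longer than $c$, so it contains a closed interval of the required kind.

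The second identity is the mirror image. There $t'-I\subseteq\mathbb R_+$, and $\mathbf F_I\psi$ is false at $0$, so a window on which it holds cannot be cut off by the origin.

With these identities, an interval of width $w$ at distance $\delta$ from $0$ is brought to distance $0$ in $\lceil2\delta/w\rceil$ steps. Each step adds a constant number of nodes, and there are at most $n+2C(\phi)$ steps in all.

For unbounded intervals at distance $a>0$ from $0$, monotonicity gives

$$\mathbf F_{\langle a,\infty)}\psi\equiv\mathbf G_{[0,a]}\mathbf F_{\langle0,\infty)}\psi,\qquad\mathbf F_{(-\infty,-a\rangle}\psi\equiv\mathbf G_{[-a,0]}\mathbf F_{(-\infty,0\rangle}\psi,$$

with the same kind of bracket on both sides. The second identity again uses that $\psi$ is false at $0$.

Every interval now has $0$ in its closure. Split it into its negative part, the point $0$, and its positive part. We have $\mathbf F_{[0,0]}\psi\equiv\psi$ and $\mathbf F_{(0,\infty)}\psi\equiv\top\,\mathbf U\,\psi$. With $\chi=\mathbf F_{(0,c)}\psi$, we also have

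$$\mathbf F_{(0,c]}\psi\equiv\chi\vee\big((\chi\,\mathbf U\,\top)\wedge(\neg\psi\,\mathbf U\,\psi)\big).$$

Indeed, if $\chi$ fails at $t$, then $\neg\psi\,\mathbf U\,\psi$ says that $\psi$ has a first occurrence $s\ge t+c$ after $t$, and $\chi\,\mathbf U\,\top$ then says that $s\le t+c$. Negative parts are treated symmetrically. ∎

### 3.2 Clocks and Events

Let $\alpha$ be a CLTL-oc formula, $c$ a positive integer, and $\prec$ one of $<,\le$. We use two predicates on positions, which correspond to the event clocks of [3]:

- $\mathrm{age}_\alpha\prec c$ holds at $i$ iff $\alpha$ holds at some $j<i$ with $t_i-t_j\prec c$;
- $\mathrm{wait}_\alpha\prec c$ holds at $i$ iff $\alpha$ holds at some $j>i$ with $t_j-t_i\prec c$.

**Lemma 4.** *Each of these predicates is definable in CLTL-oc under an auxiliary constraint of size $O(|\alpha|)$ on a constant number of fresh propositions and clocks. Every interpretation can be extended to satisfy the constraint.*

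*Proof.* For $\mathrm{age}$ we alternate two clocks, as in [4]. Require at all positions

$$(z_0=0\Leftrightarrow\alpha\wedge h)\ \wedge\ (z_1=0\Leftrightarrow\alpha\wedge\neg h)\ \wedge\ \big(\mathbf Xh\Leftrightarrow(h\Leftrightarrow\neg\alpha)\big).$$

This can always be satisfied, because delays are positive. If $j$ is the last position before $i$ satisfying $\alpha$, then $h$ has opposite values at $j$ and $i$. The clock reset at $j$ therefore has value $t_i-t_j$ at $i$. So the predicate is

$$\mathbf Y(\top\,\mathbf S\,\alpha)\wedge\big((\neg h\wedge z_0\prec c)\vee(h\wedge z_1\prec c)\big).$$

For $\mathrm{wait}$, take a fresh proposition $e$, put $\beta=e\wedge(\alpha\vee\neg\mathbf Ye)$, and require at all positions

$$e\Rightarrow\mathbf X(e\,\mathbf U\,\alpha),\qquad\alpha\wedge\mathbf Ye\Rightarrow\mathrm{age}_\beta\prec c,\qquad\alpha\Rightarrow\neg(\mathrm{age}_{\neg e}\prec c).$$

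Suppose these clauses hold. By the third, $\mathrm{wait}_\alpha\prec c$ implies $e$. If $e$ holds at $i$, the first clause gives a first position $j>i$ satisfying $\alpha$, and $e$ holds on $[i,j)$. No position strictly between $i$ and $j$ satisfies $\beta$, so the second clause gives $t_j-t_i\prec c$. Thus $e$ is the required predicate.

Conversely, let $e$ be the predicate $\mathrm{wait}_\alpha\prec c$. The first and third clauses are clear. Suppose $\alpha\wedge\mathbf Ye$ holds at $j$. The run of $e$ containing $j-1$ starts with $\beta$, so there is a last position $i<j$ satisfying $\beta$, and it belongs to this run. Then $j$ is the first position after $i$ satisfying $\alpha$. Hence $t_j-t_i\prec c$, which is the second clause. ∎

### 3.3 Semantics of the Temporal Modalities

Following [4], we describe each subformula $\theta$ of a basic formula by two propositions. At position $i$, the proposition $\theta^\bullet$ gives its value at $t_i$, and $\theta^\circ$ gives its value on the gap $(t_i,t_{i+1})$.

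The CLTL-oc formula $m(\theta)$ treats $\top,\neg,\wedge$ separately on points and gaps, and is true for propositions. In the other cases it is the conjunction of the following clauses.

- $\theta=\gamma\,\mathbf U\,\psi$:
$$\theta^\bullet\Leftrightarrow\theta^\circ,\qquad\theta^\circ\Leftrightarrow(\gamma^\circ\wedge\mathbf X\gamma^\bullet)\,\mathbf U\,\big(\gamma^\circ\wedge(\psi^\circ\vee\mathbf X\psi^\bullet)\big).$$
- $\theta=\gamma\,\mathbf S\,\psi$:
$$\theta^\bullet\Leftrightarrow\mathbf Y\theta^\circ,\qquad\theta^\circ\Leftrightarrow(\gamma^\circ\wedge\gamma^\bullet)\,\mathbf S\,\big(\gamma^\circ\wedge(\psi^\circ\vee\psi^\bullet)\big).$$
- $\theta=\mathbf F_{(0,c)}\psi$, with $\alpha=\psi^\bullet\vee\psi^\circ$:
$$\theta^\bullet\Leftrightarrow\psi^\circ\vee(\mathrm{wait}_\alpha<c),\qquad\theta^\circ\Rightarrow\psi^\circ\vee(\mathrm{wait}_\alpha\le c),\qquad\psi^\circ\vee\mathbf X(\psi^\bullet\vee\theta^\bullet)\Rightarrow\theta^\circ.$$
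- $\theta=\mathbf F_{(-c,0)}\psi$, with $\alpha=\psi^\bullet\vee\mathbf Y\psi^\circ$:
$$\theta^\bullet\Leftrightarrow\mathbf Y\psi^\circ\vee(\mathrm{age}_\alpha<c),\qquad\theta^\circ\Rightarrow\psi^\circ\vee\mathbf X(\mathrm{age}_\alpha\le c),\qquad\psi^\circ\vee\psi^\bullet\vee\theta^\bullet\Rightarrow\theta^\circ.$$

**Lemma 5.** *Suppose $(t_i)$ diverges and the arguments of a non-atomic subformula $\theta$ are described correctly. Then $m(\theta)$ holds at all positions iff $\theta$ is constant on every gap and is described correctly by $\theta^\bullet,\theta^\circ$.*

*Proof.* For until, let $t\in[t_i,t_{i+1})$ and $j\ge i$. There is a witness in $(t_j,t_{j+1}]$ iff $\gamma^\circ\wedge\mathbf X\gamma^\bullet$ holds at $i,\dots,j-1$ and $\gamma^\circ\wedge(\psi^\circ\vee\mathbf X\psi^\bullet)$ holds at $j$. For since, argue in the same way with $t\in(t_i,t_{i+1}]$ and a witness in $[t_j,t_{j+1})$, where $j\le i$.

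Let $\theta=\mathbf F_{(0,c)}\psi$ and $t\in[t_i,t_{i+1})$. If $\psi^\circ$ holds at $i$, then $\theta$ holds at $t$. Otherwise, the infimum of $[\![\psi]\!]\cap(t,\infty)$ is $t_j$, where $j$ is the first position after $i$ satisfying $\alpha$ (put $t_j=\infty$ if there is none). Then $\theta$ holds at $t$ iff $t_j-t<c$. Consequently $\theta$ holds:

- at $t_i$ iff $t_j-t_i<c$;
- everywhere in the gap iff $t_j-t_i\le c$;
- somewhere in the gap iff $t_j-t_{i+1}<c$, that is, iff $\psi$ or $\theta$ holds at $t_{i+1}$.

The three clauses thus say that $\theta^\bullet$ is correct, that $\theta^\circ$ implies $\theta$ everywhere in the gap, and that $\theta$ somewhere in the gap implies $\theta^\circ$.

For $\mathbf F_{(-c,0)}\psi$, take $t\in(t_i,t_{i+1}]$. If $\psi^\circ$ fails at $i$, the supremum of $[\![\psi]\!]\cap[0,t)$ is $t_j$, where $j\le i$ is the last position satisfying $\alpha$. The rest is symmetric. ∎

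### 3.4 Correctness

**Theorem 1.** *Let $\phi$ be an MTL formula with $n$ subformulae, constants bounded by $K$, and finite capacity $C$. In time polynomial in $n$, $\log K$ and $C$, one can construct a CLTL-oc formula of size $O(n+C)$, with constants $O(nK)$, that is satisfiable iff $\phi$ is satisfiable over finitely variable signals.*

*Proof.* Let $\chi$ be the basic formula given by Lemmas 1–3. With a fresh clock $z$, take

$$\chi^\bullet\ \wedge\ \mathbf G\bigwedge_{\theta}m(\theta)\ \wedge\ \mathbf{GF}(z=0)\ \wedge\ \mathbf{GF}(z\ge1),$$

where $\theta$ ranges over the subformulae of $\chi$, and add the constraints of Lemma 4. Each subformula contributes a constant number of symbols and clocks. The two conjuncts on $z$ can be satisfied exactly when $(t_i)$ diverges.

Given a model of $\chi$, choose a divergent sequence on whose gaps all subformulae are constant. Lemmas 4 and 5 extend it to a model of the CLTL-oc formula.

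Conversely, in a model of the CLTL-oc formula, the propositions $p^\bullet,p^\circ$ define a signal. By induction and Lemma 5, all subformulae are described correctly, so $\chi$ holds at $0$. ∎

The restriction to left-closed, right-open signals used in [4] is imposed by adding $\mathbf G(p\Leftrightarrow p\,\mathbf U\,\top)$ for each $p$, with a separate node $\top$ each time. This does not change the capacity.

### 3.5 Complexity

**Corollary 1.** *The satisfiability of MTL formulae of finite capacity $C$ is decidable in nondeterministic space $O(C\log(nK))+\mathrm{poly}(n,\log K)$. It is therefore in EXPSPACE, and in PSPACE on every class where $C$ is polynomially bounded in the length of the formula.*

*Proof.* Lemma 1 gives $C\le n(n+1)K$. The formula of Theorem 1 has $s=O(n+C)$ symbols, $k\le s$ clocks and constants at most $K'=O(nK)$. It can be written down within the stated space.

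There are at most $k!\,2^k(2K'+2)^k$ clock regions, and region equivalence is a time-abstract bisimulation that preserves the atoms [1]. A model therefore exists iff the product of the LTL tableau with the region graph has a reachable accepting cycle. This is checked on the fly, with states of $O(s+k\log(kK'))$ bits. Savitch's theorem gives the two deterministic bounds. ∎

The wide-interval formulae of [16] have polynomial $\rho$, hence polynomial capacity. The converse fails: when $D=\sum_i d_i$, Formula (1) has capacity $0$, however large its constants are.

## 4 Optimality of the translation

A formula $\phi$ is *drawn on* a delay graph $\Gamma$ if there is a map $h$ from the vertices of $\Gamma(\phi)$ to those of $\Gamma$ such that each edge $(u,v,J)$ of $\Gamma(\phi)$ is of one of two kinds:

- *local*, meaning that $h(u)=h(v)$ and $0\in J$;
- a *copy* of an edge $(h(u),h(v),J)$ of $\Gamma$.

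Thus $\Gamma$ fixes the components of a specification and the delays between them. Inside a component, untimed operators and intervals that reach $0$ or infinity may be used freely.

The *load* is the largest number of copies of an edge of positive width. It is at most $n$. If $C(\Gamma)$ is finite and the load is at most $\kappa$, composing an optimal retiming with $h$ gives

$$C(\phi)\le\kappa\,C(\Gamma). \tag{2}$$

In this section $\Gamma$ has $m\ge1$ edges, constants bounded by $K$, and binary length $\|\Gamma\|$. Connectedness ignores the direction of edges. We identify a proposition with its set of times, and place every proposition at a vertex of $\Gamma$.

### 4.1 Links and Trains

A set is *$w$-separated* if any two of its points are more than $w$ apart. For $w=b-a$, the *link* from $p$ to $q$ over $[a,b]$ is

$$\mathbf G_{[0,|b|+1]}\neg q\ \wedge\ \mathbf G(q\Rightarrow\mathbf G_{(0,w]}\neg q)\ \wedge\ \mathbf G\big(p\Leftrightarrow\mathbf F_{[a,b]}q\wedge\neg\mathbf F_{[a,b)}q\big),$$

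where the parts with an empty interval are omitted if $w=0$. When $q$ is $w$-separated, the right-hand side of the equivalence holds at $t$ iff $t+b\in q$. So the link holds iff $q\subseteq(|b|+1,\infty)$, $q$ is $w$-separated, and $q=p+b$.

For an edge $(u,v,[a,b])$, place $p$ at $u$ and $q$ at $v$. The link then uses at most two copies of the edge, and its other edges are local. It moves a set from $u$ to $v$ with shift $b$, or from $v$ to $u$ with shift $-b$. In both directions the shift is at least the length of the corresponding arc.

For integers $\tau\ge1$ and $\ell\ge2$, a *$(\tau,\ell)$-train* is a set with at most one point in each *slot* $(\tau+i\ell-1,\ \tau+i\ell)$, $i\in\mathbb N$, and no other points. We call $\tau$ its *start*. The *value* $p[i]\in(0,1)\cup\{\bot\}$ is the position of the point within slot $i$. It is $\bot$ if the slot is empty or $i<0$.

The formula

$$\mathbf G_{[0,\tau)}\neg k\ \wedge\ \mathbf F_{[0,\tau]}k\ \wedge\ \mathbf G\big(k\Rightarrow\mathbf G_{(0,\ell)}\neg k\wedge\mathbf F_{(0,\ell]}k\big) \tag{3}$$

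defines the *ticks* $k=\tau+\ell\,\mathbb N$. The *mask* $\mu=\mathbf F_{(0,1)}k$ is the union of the slots, and $\mathbf G(p\Rightarrow\mu\wedge\mathbf G_{(0,1)}\neg p)$ says that $p$ is a $(\tau,\ell)$-train. These formulae have only local edges.

A train is $(\ell-1)$-separated. For even $\ell$, it can therefore be shifted *locally* by any integer in $[0,2\ell)$, using at most four links over intervals $[0,c]$ with $1\le c\le\ell/2$.

### 4.2 Delay Lines

**Lemma 6.** *Let $\Gamma$ be connected, with $4m\le C=C(\Gamma)<\infty$. In polynomial time one can compute a power of two $\Lambda\ge2$, integers $T\ge3\Lambda$ and $L\ge C/8$, and a formula drawn on $\Gamma$ with load at most $8$ and constants $O(m^2K)$. The formula has two distinguished propositions $p,q$ at the same vertex. Sets $p,q$ extend to a model iff $p$ is a $(T,\Lambda)$-train and $q=p+L\Lambda$.*

*Proof.* We send a train around each cycle of an optimal circulation and then connect the cycles in series.

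*Cycles.* Decompose the circulation of Lemma 1 into at most $2m$ simple cycles $\gamma_j$, with flows $f_j$ and lengths $D_j$. Discard those with $f_jD_j<1$. The remaining ones satisfy $\sum_jf_jD_j\ge C-2m\ge C/2$.

Each remaining cycle has $0<D_j\le|V|K$, so $f_j\ge1/(|V|K)$. By Lemma 1 it has an arc of positive width, so $f_j\le1$. Let $\ell_j$ be the power of two in $[2/f_j,\,4/f_j)$. Let $\Lambda$ be the least power of two that exceeds $2K$ and is at least every $\ell_j$, and put $T=2|V|K+3\Lambda$.

Fix a rooted spanning tree. Define $\tau_v$ by $\tau_{\rm root}=T$ and $\tau_v=\tau_u+b$ for each tree edge $(u,v,[a,b])$. Choose a base vertex $v_j$ on each $\gamma_j$.

*Sharing an arc.* For an arc $\alpha$ of positive width, let $\lambda_\alpha$ be the power of two in $(w_\alpha,2w_\alpha]$. Then

$$\sum_{j:\,\alpha\in\gamma_j}\frac{\lambda_\alpha}{\ell_j}\ \le\ w_\alpha\sum_{j:\,\alpha\in\gamma_j}f_j\ \le\ 1.$$

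This is Kraft's inequality, so we can construct a binary prefix code with word lengths $\log_2(\ell_j/\lambda_\alpha)$. Read each word as the low-order digits of an integer, and multiply by $\lambda_\alpha$. This gives pairwise disjoint residue classes $R_{j,\alpha}$ modulo $\ell_j$, all contained in $\lambda_\alpha\mathbb Z$.

*Going around the cycles.* Introduce a $(\tau_{v_j},\ell_j)$-train $x_j$ at $v_j$ and move it along $\gamma_j$. Every intermediate copy is a fresh proposition, which we explicitly require to be a train with the appropriate start.

An arc of width $0$ is crossed by a separate link for each train. Before an arc $\alpha$ of positive width, shift the train locally so that its start belongs to $R_{j,\alpha}$. The trains about to cross $\alpha$ then occupy distinct slots ending at multiples of $\lambda_\alpha$. Their union is $w_\alpha$-separated, since $\lambda_\alpha-1\ge w_\alpha$. One link moves the union across, and each train is recovered on the other side by intersection with its own mask.

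Back at $v_j$, a last local shift makes the total shift an odd multiple $L_j\ell_j$ of $\ell_j$. We obtain

$$y_j=x_j+L_j\ell_j,\qquad L_j\ge D_j/\ell_j>f_jD_j/4.$$

The constraints so far force these equations and can be satisfied for every choice of the trains $x_j$.

*A common period.* Fix $j$. Let $p'$ be a $(\tau_{v_j},\Lambda)$-train at $v_j$, with mask $\mu$. Require

$$\mathbf G\big(x_j\Leftrightarrow p'\vee(y_j\wedge\neg\mu)\big)\ \wedge\ \mathbf G\big(q'\Leftrightarrow y_j\wedge\mu\big).$$

Put $H=\Lambda/\ell_j$. The first conjunct says that $x_j[r]=p'[r/H]$ if $H$ divides $r$, and $x_j[r]=x_j[r-L_j]$ otherwise. This recurrence has exactly one solution.

Since $L_j$ is odd and $H$ is a power of two, $H$ does not divide $iH-sL_j$ for $0<s<H$. Therefore the $(\tau_{v_j},\Lambda)$-train $q'$ satisfies

$$q'[i]=x_j[iH-L_j]=\dots=x_j[iH-HL_j]=p'[i-L_j].$$

*Series connection.* Starting from the root, move the $(T,\Lambda)$-train $p$ along a closed walk that crosses each tree edge once in each direction. Links are available because $\Lambda-1\ge2K$. At a vertex $v$ the train always has start $\tau_v$. On the first visit to $v$, pass it through the preceding construction for every cycle based at $v$. The train $q$ that returns to the root has $q[i]=p[i-L]$, where $L=\sum_jL_j\ge C/8$.

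Every train $p$ determines the trains along the walk, hence the $x_j$, and hence all remaining propositions. All starts lie between $T-2|V|K=3\Lambda$ and $O(m^2K)$, so the first conjunct of every link is satisfied. Finally, an edge of positive width carries at most two links for its arcs and two for the tree. The load is thus at most $8$. ∎

Encoding a computation in a delay line goes back to [2]. The next lemma gains a logarithmic factor by storing pointers in the positions of points within their slots.

**Lemma 7.** *Fix a one-tape nondeterministic Turing machine $\mathcal U$ with $g\ge2$ tape symbols. There is a constant $\kappa$ with the following property. From $\Gamma$ as in Lemma 6 and a word $\xi$, one can compute in polynomial time a formula $\phi_{\Gamma,\xi}$, drawn on $\Gamma$ with load at most $\kappa$ and constants $O(m^2K)$, that is satisfiable iff $\mathcal U$ accepts $\xi$ within $L\lfloor\log_gL\rfloor$ cells.*

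*Proof.* If $L<g$, output $\neg\top$. Otherwise we use a fixed number of $(T,\Lambda)$-trains at the root, called *registers* and *fields*. Each of them, $p$, has a delayed copy $\hat p$. For a register, $\hat p[i]=p[i-1]$, by a local shift. For a field, $\hat p[i]=p[i-L]$, by Lemma 6.

Consider a finite nondeterministic control that chooses all the values $p[i]$ at step $i$. Its guards are Boolean combinations of tests $q[i]=q'[i]\ne\bot$, where $q,q'$ range over the trains and their copies.

This control is expressible with local edges only. Use (3) to define ticks $k=T-\Lambda+\Lambda\mathbb N$, so that slot $i$ lies between ticks $i$ and $i+1$. At tick $i$, the test is $\neg k\,\mathbf U\,(q\wedge q')$. Take pairwise exclusive propositions for the states. For each non-accepting state $s$, require

$$\mathbf G\Big(k\wedge s\Rightarrow\bigvee_{(s,\,\mathrm{guard},\,s')}\mathrm{guard}\wedge\big(\neg k\,\mathbf U\,(k\wedge s')\big)\Big), \tag{4}$$

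and add $\mathbf F_{[0,T-\Lambda]}(k\wedge s_{\rm init})$ and $\mathbf F_{[0,\infty)}(k\wedge s_{\rm acc})$. The result is satisfiable iff some run reaches $s_{\rm acc}$.

It remains to program the control. Regard step $i$ as a visit to cell $i\bmod L$. By default the control chooses $p[i]=\hat p[i]$. A field then keeps its contents in each cell, and a register keeps its value from step to step.

One field, written at step $0$, marks cell $0$. A *counter* over $\{0,\dots,L-1\}$ is a field that marks exactly one cell. Resetting, copying, incrementing modulo $L$ and comparing counters each take a bounded number of rounds.

Two further fields are called *key* and *val*. In the first round the control guesses a key in $(0,1)$ for every cell. With two counters and a register, it then checks that the keys are pairwise distinct. Numbers are handled as follows:

- to store the number $j$ in cell $i$, it carries the key of cell $j$ in the register and writes it to the field *val* of cell $i$;
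- to read cell $i$, it carries the *val* of that cell in the register and sets a counter to the unique cell with that key.

We now have an array of $L$ numbers below $L$. Loops over a fixed number of counters give addition, subtraction, and multiplication and division by $g$ on numbers below $L$. The control can therefore read and write any of the $\lfloor\log_gL\rfloor$ lowest base-$g$ digits of an entry.

These digits serve as the tape. The control fills the tape with blanks, writes $\xi$ using $O(|\xi|)$ states, and simulates $\mathcal U$, blocking if the tape is exhausted. The number of fields, and hence the load, depends only on $\mathcal U$. ∎

### 4.3 Lower Bounds

**Theorem 2.** *There is a constant $\kappa$ such that, for every nondeterministic Turing machine $\mathcal A$, there are $\varepsilon>0$ and a polynomial $P$ with the following property. Let $\Gamma$ have a connected component of finite capacity $C\ge P(\|\Gamma\|)$. Then there is a formula $\phi$ of length at most $P(\|\Gamma\|)$, drawn on that component with load at most $\kappa$ and constants $O(m^2K)$, such that*

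$$\phi\text{ is satisfiable}\iff\mathcal A\text{ does not accept }(\Gamma,\phi)\text{ within space }\varepsilon C\log C.$$

*In particular, if $\mathcal A$ decides correctly whether $\phi$ is satisfiable, it needs more than this space.*

*Proof.* Apply Lemma 7 to a universal machine $\mathcal U$ that, on input $\xi=(e,\dots)$, simulates the machine with code $e$ on $\xi$. For each $e$ there is a constant $c_e$ such that an accepting computation in space $\sigma\ge|\xi|$ is simulated within $c_e\sigma$ cells.

Let $e$ be the code of the following machine. On input $\xi=(e',\Gamma,\Gamma',\sigma)$, with $\sigma$ in binary, it computes $\phi=\phi_{\Gamma',\xi}$. It accepts iff $\mathcal A$ has no accepting computation on $(\Gamma,\phi)$ within space $\sigma$. Nondeterministic space is closed under complement with a constant-factor overhead [12], so this takes space $O(\sigma+\mathrm{poly}(|\xi|))$.

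Let $\Gamma'$ be the given component, and take $\xi=(e,\Gamma,\Gamma',\sigma)$ with $\sigma=\lfloor\varepsilon C\log C\rfloor$ and $\varepsilon\le1$. By Lemma 1, $C\le m(|V|+1)K$, so $|\xi|$ is polynomial in $\|\Gamma\|$. Hence, if $\mathcal U$ accepts $\xi$, it does so within $c\,(\sigma+Q(\|\Gamma\|))$ cells, where the constant $c$ and the polynomial $Q$ depend only on $\mathcal A$.

Since $L\ge C/8$, we have $L\lfloor\log_gL\rfloor\ge c'C\log C$ for large $C$, with $c'>0$ absolute. Put $\varepsilon=\min(1,c'/(2c))$. Choose $P$ so large that it bounds the length of $\phi$, and that $C\ge P(\|\Gamma\|)$ implies this estimate, $C\ge4m$, and $2c\,Q(\|\Gamma\|)\le c'C\log C$.

The tape of Lemma 7 is then long enough. So $\phi_{\Gamma',\xi}$ is satisfiable iff machine $e$ accepts $\xi$, which is the stated equivalence. ∎

For connected $\Gamma$, Corollary 1 and (2) decide these formulae in nondeterministic space $O(C\log(mK))+\mathrm{poly}(\|\Gamma\|)$. The two bounds agree up to a constant factor whenever $C$ dominates the polynomial terms and $C\ge(mK)^\delta$ for a fixed $\delta>0$.

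**Corollary 2.** *For all large $K$, every nondeterministic algorithm for the satisfiability of future MITL needs space $\Omega(K\log K)$ on some formula of length $\mathrm{poly}(\log K)$ whose constants and sum $\rho$ are $O(K)$. Nondeterministic space $O(K\log K)$ suffices for such formulae.*

*Proof.* Apply Theorem 2 to a single loop labelled $[K,K+1]$, whose capacity is $K$. The construction then uses only future operators with non-punctual intervals, and $\rho\le\kappa K$. The upper bound is Corollary 1. ∎

For any set $\mathcal G$ of delay graphs, let $\mathrm{SAT}(\mathcal G)$ be the following promise problem: given $\Gamma\in\mathcal G$ and a formula $\phi$ drawn on $\Gamma$, decide whether $\phi$ is satisfiable.

**Theorem 3.** *If some graph in $\mathcal G$ has infinite capacity, then $\mathrm{SAT}(\mathcal G)$ is undecidable. Otherwise it is in EXPSPACE. It is in PSPACE iff $C(\Gamma)$ is bounded on $\mathcal G$ by a polynomial in $\|\Gamma\|$.*

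*Proof.* The upper bounds follow from (2) and Corollary 1.

Suppose the capacities are finite but not polynomially bounded. Capacity is additive over connected components, so each $\Gamma$ has a component of capacity at least $C(\Gamma)/m$. These capacities are not polynomially bounded either, and Theorem 2 refutes every polynomial-space algorithm.

Suppose $C(\Gamma)=\infty$. We adapt the classical undecidability argument for punctual intervals [2]. By Lemma 1, there is a simple cycle of arcs of width $0$ with length $D>0$. Put $T=(|V|+1)K+2$. Links along this cycle define $\hat p=p+D$ for every finitely variable $p\subseteq[T,\infty)$, with no separation requirement. Require

$$\mathbf G_{[0,T)}\neg k\ \wedge\ \mathbf F_{[0,T]}k\ \wedge\ \mathbf G(k\Rightarrow\neg k\,\mathbf U\,\top)\ \wedge\ \mathbf G_{[T+D,\infty)}(k\Leftrightarrow\hat k).$$

By finite variability, the solutions are exactly the sets $k=E+D\,\mathbb N$, where $E\subseteq[T,T+D)$ is finite and contains $T$. Let $L=|E|$, which can be any positive integer. For $p\subseteq k$, the copy $\hat p$ holds at tick $i$ iff $i\ge L$ and $p$ holds at tick $i-L$.

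Use clauses (4) with guards that read such propositions at the ticks. Require the initial state at time $T$ and eventual acceptance. This describes a finite control that sweeps a circular tape of $L$ cells. It can simulate a given Turing machine, blocking when the tape is exhausted. The formula is then satisfiable iff the machine halts. ∎

## 5 Conclusions

The reduction of [4] can be made linear in the number of subformulae plus the capacity, and it then extends to all MTL formulae of finite capacity. The upper bound comes from an optimal retiming and the lower bound from the dual circulation.

The results have the following limits. The reduction shifts propositions relative to one another, so it preserves satisfiability but not the set of models. It applies to verification when the system is described within the formula, as in (1). The lower bounds concern the formulae drawn on a graph, and an individual formula of large capacity may still be easy. In particular, finite capacity does not subsume the flat fragments of [6]. We have not implemented the reduction, and we make no claim about the pointwise semantics.

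## References

1. R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126(2), 1994.
2. R. Alur, T. Feder, T. A. Henzinger. The benefits of relaxing punctuality. *Journal of the ACM* 43(1), 1996.
3. R. Alur, L. Fix, T. A. Henzinger. Event-clock automata: a determinizable class of timed automata. *Theoretical Computer Science* 211, 1999.
4. M. M. Bersani, M. Rossi, P. San Pietro. Deciding the satisfiability of MITL specifications. *GandALF*, 2013. arXiv:1307.4469.
5. M. M. Bersani, M. Rossi, P. San Pietro. An SMT-based approach to satisfiability checking of MITL. *Information and Computation* 245, 2015.
6. P. Bouyer, N. Markey, J. Ouaknine, J. Worrell. On expressiveness and complexity in real-time model checking. *ICALP*, 2008.
7. P. Bouyer, B. Srivathsan, V. Vishwanath. A simple obligation to Metric Interval Temporal Logic. arXiv:2607.13598, 2026.
8. T. Ferrère, O. Maler, D. Ničković, A. Pnueli. From real-time logic to timed automata. *Journal of the ACM* 66(3), 2019.
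9. Y. Hirshfeld, A. Rabinovich. Logics for real time: decidability and complexity. *Fundamenta Informaticae* 62(1), 2004.
10. H.-M. Ho, S. N. Krishna, K. Madnani, R. Majumdar, P. Pandya. MightyPPL: verification of MITL with past and Pnueli modalities. arXiv:2510.01490, 2025.
11. H.-M. Ho, S. N. Krishna, K. Madnani, R. Majumdar, P. Pandya. MightyPPL: towards model checking MTL. arXiv:2609.19073, 2026.
12. N. Immerman. Nondeterministic space is closed under complementation. *SIAM Journal on Computing* 17(5), 1988. Independently: R. Szelepcsényi. The method of forced enumeration for nondeterministic automata. *Acta Informatica* 26, 1988.
13. A. Kuehlmann, J. Baumgartner. Transformation-based verification using generalized retiming. *CAV*, 2001.
14. C. E. Leiserson, J. B. Saxe. Retiming synchronous circuitry. *Algorithmica* 6, 1991.
15. O. Maler, D. Ničković, A. Pnueli. From MITL to timed automata. *FORMATS*, 2006.
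16. N. Roohi, M. Viswanathan. Revisiting MITL to fix decision procedures. *VMCAI*, 2018. arXiv:1910.04216.
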